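# Cones of Monge Matrices: Exactness of the Subtour Relaxation

Claude

*Autonomous unpublished manuscript*

*Abstract:* We show that the subtour relaxation of the traveling salesman problem gives the optimal tour length on the whole cone of $\varphi$-permuted Monge matrices if and only if the patching graph of the permutation $\varphi$ is a multitree. In particular, it gives the lengths of the shortest and the longest tour of every Monge matrix, symmetric or not. We also determine all cones of symmetric matrices defined by four-point conditions on which the relaxation is exact for every number of cities. They include the Demidenko and the Van der Veen matrices.

*Key Words:* Traveling salesman problem, Monge matrix, cone, subtour relaxation, four-point condition.

## 1 Introduction

An $n\times n$ matrix $D=(d_{ij})$ is a *Monge matrix* if

$$d_{ij}+d_{rs}\le d_{is}+d_{rj}\qquad\text{for all } i<r,\ j<s .$$

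For a permutation $\varphi$, let $K_\varphi$ be the cone of all matrices $C$ for which $(c_{i,\varphi(j)})$ is a Monge matrix. The *traveling salesman problem* (TSP) is NP-hard on these *permuted Monge matrices* in general (cf. the survey [1]). Burkard, Deineko and Woeginger [2] solved it in polynomial time when the patching graph of $\varphi$, defined in Section 2, is a multitree. For symmetric matrices, Deineko, Klinz, Tiskin and Woeginger [6] classified the complexity of the TSP under all *four-point conditions*. These include the conditions of Supnick [13], Kalmanson [11], Demidenko [7] and Van der Veen [14].

The *subtour relaxation* [5] minimizes $\sum c_{ij}x_{ij}$ over the doubly stochastic matrices $x$ with

$$x(S,\bar S)\ge 1\qquad\text{for all } \emptyset\ne S\subsetneq\{1,\dots,n\},$$

where $x(S,T)=\sum_{i\in S,\,j\in T}x_{ij}$. We call it *exact* for $C$ if its optimal value equals the length of a shortest tour.

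Rudolf and Woeginger [12] found the extremal rays of the cone of nonnegative Monge matrices. They reproved Supnick's theorem on symmetric Monge matrices by checking that one tour is optimal on every ray. Their lower bounds follow from the subtour constraints, so the relaxation is exact in that case. The decomposition into cuts [4] gives the same conclusion for Kalmanson matrices. For most well-solvable cones, however, no single tour is optimal throughout, and it seems not to have been asked whether the relaxation is exact on them. (For circulant matrices, its integrality gap is determined in [10].)

In this note we answer the question for all cones $K_\varphi$ (Theorem 2.6) and for all four-point conditions (Theorem 3.7). The main idea is to replace the single tour of [12] by an average of tours that is at least as good as a given fractional solution on all rays simultaneously. As a result, one linear program, which does not depend on the numbering of the cities, yields the optimal values previously obtained by separate algorithms for the separate classes.

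## 2 The Cones of Permuted Monge Matrices

Throughout, $n\ge3$ and $[a,b]=\{a,\dots,b\}$. For $1\le k\le n-1$, *gap* $k$ lies between the cities $k$ and $k+1$, which are its *ends*. A *sum matrix* has the form $(u_i+v_j)$. Adding one changes the cost of all doubly stochastic matrices by the same constant.

The *patching graph* $G_\varphi$ has the cycles of $\varphi$ as nodes and the gaps as edges: gap $k$ joins the cycles that contain its two ends. This multigraph is connected. It is a *multitree* if deleting loops and merging parallel edges leaves a tree.

For $C\in K_\varphi$ and doubly stochastic $x$, put $d_{ij}=c_{i,\varphi(j)}$ and $y_{ij}=x_{i,\varphi(j)}$. The cost of $x$ is then $\sum d_{ij}y_{ij}$. Permutations are identified with their matrices, so $x=\varphi\psi$ corresponds to $y=\psi$. For gaps $a\le b$ define

$$r_{ab}(y)=y([1,a],[b+1,n]),\qquad l_{ab}(y)=y([b+1,n],[1,a]).$$

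Since $y$ is doubly stochastic, $r_{kk}(y)=l_{kk}(y)$. We denote this number by $f_k(y)$.

**Observation 2.1:** *For $C\in K_\varphi$, the cost of $x$ is a constant plus a nonnegative combination of the numbers $r_{ab}(y)$ and $l_{ab}(y)$. The constant and the coefficients depend only on $C$.*

*Proof:* By [12, Theorem 2.6], $D$ is a sum matrix plus a nonnegative combination of the matrices $R^{(ij)}$, $i\le n-1$, $j\ge2$. Here $R^{(ij)}$ has ones in $[1,i]\times[j,n]$ and zeros elsewhere. For $i<j$ it measures $r_{i,j-1}$. For $i\ge j$ it differs by a sum matrix from the matrix that measures $l_{j-1,i}$. □

**Observation 2.2:** *If $S$ is a union of cycles of $\varphi$, then $x(S,\bar S)=y(S,\bar S)\le\sum f_k(y)$, where the sum runs over the gaps with exactly one end in $S$.*

*Proof:* The equality holds since $\varphi(S)=S$. Every arc from $S$ to $\bar S$ crosses one of these gaps from its end in $S$ to its other end. □

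Next we recall the classical patching construction (cf. [8]). Let $F$ be a set of gaps, and label every city $v$ with $v-1,v\in F$ by R or L. For each maximal interval $[a,b]\subseteq F$, form the cycle that ascends from $a$ through the L-cities of $[a+1,b]$ to $b+1$ and descends through the R-cities back to $a$. The product $\psi$ of these disjoint cycles is called a *patch* on $F$.

**Observation 2.3:** *Let $\psi$ be a patch on $F$.*

(i) *$r_{ab}(\psi)=1$ if $[a,b]\subseteq F$ and all cities in $[a+1,b]$ have label R. Otherwise $r_{ab}(\psi)=0$. The same holds for $l_{ab}$ and label L.*

(ii) *If $F$ is a forest in $G_\varphi$, then the cycles of $\varphi\psi$ correspond to the components of this forest. In particular, a spanning tree yields a tour.*

*Proof:* Part (i) is immediate. For (ii), multiply by the cycles of $\psi$ one at a time. Since $F$ is a forest, the cities of the next factor lie in pairwise different cycles of the current product. The multiplication merges these cycles into one. □

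Suppose now that $G_\varphi$ is a multitree with $m$ nodes. Its non-loop gaps fall into $m-1$ *classes* of parallel edges. Deleting a class splits the cities into two sets $S$ and $\bar S$. We call the corresponding $m-1$ inequalities $x(S,\bar S)\ge1$ the *tree constraints*.

**Lemma 2.4:** *Let $G_\varphi$ be a multitree, and let $x$ be a rational doubly stochastic matrix that satisfies the tree constraints. Then there are tours $\varphi\psi_1,\dots,\varphi\psi_N$ such that for all $a\le b$*

$$\frac1N\sum_{t=1}^N r_{ab}(\psi_t)\le r_{ab}(y),\qquad \frac1N\sum_{t=1}^N l_{ab}(\psi_t)\le l_{ab}(y).$$

*Proof:* Write $f_k=f_k(y)$ and $U_v=y([1,v-1],\{v\})$. Column $v$ receives $U_v$ from the rows $i<v$ and at most $1-U_v$ from the rows $i>v$. Hence

$$r_{ab}(y)\ge f_a-\sum_{v=a+1}^bU_v,\qquad l_{ab}(y)\ge f_b-\sum_{v=a+1}^b(1-U_v). \tag{1}$$

By Observation 2.2, the $f_k$ sum to at least one on each class. Choose rationals $0\le g_k\le f_k$ that sum to exactly one on each class and vanish on loops. Put $g_0=g_n=0$.

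Call a city $v$ *heavy* if $\sigma_v:=g_{v-1}+g_v-1>0$. In this case the gaps $v-1$ and $v$ lie in two different classes, and we let $u_v$ be the number between $1-g_v$ and $g_{v-1}$ that is closest to $U_v$. Let $N$ be a common denominator of all $g_k$ and $u_v$.

Give gap $k$ one *token* $(k,\theta)$ for every multiple $\theta$ of $1/N$ with $0\le\theta<g_k$. Thus each class has $N$ tokens. At a heavy city $v$, join

- $(v-1,\theta)$ to $(v,\theta-u_v)$ by an *R-link*, for $u_v\le\theta<g_{v-1}$;
- $(v-1,\theta)$ to $(v,\theta+1-u_v)$ by an *L-link*, for $0\le\theta<g_v+u_v-1$.

All these tokens exist, since $1-g_v\le u_v\le g_{v-1}\le1$ and $g_v\le1$. On gap $v-1$ the R-links use values at least $u_v$ and the L-links use smaller values. On gap $v$ the L-links use values at least $1-u_v$ and the R-links use smaller values. So there are exactly $N\sigma_v$ links at $v$, and they are pairwise disjoint.

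We claim that the tokens can be colored with $N$ colors so that

(a) each class contains every color exactly once, and

(b) for each city $v$, tokens of the gaps $v-1$ and $v$ have the same color only if they are linked.

First fix one cycle $Z$ of $\varphi$. Form a bipartite multigraph between the classes incident with $Z$ and the cities of $Z$. Each token $(k,\theta)$ of such a class is an edge from that class to the unique end of $k$ in $Z$. The classes have degree $N$, and city $v$ has degree $N(g_{v-1}+g_v)$. Split each heavy city into two nodes of degrees $N$ and $N\sigma_v$. All degrees are now at most $N$, so König's theorem gives a proper edge coloring with $N$ colors.

In this coloring no color repeats at a city that is not heavy. At a heavy city $v$, exactly $N\sigma_v$ colors occur twice, once on gap $v-1$ and once on gap $v$. Permute the colors within each of these two gaps so that the repeated colors lie on the links. This affects no other city of $Z$. Hence (a) and (b) hold for the classes and cities at $Z$.

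Now root the tree and process the cycles from the root outwards. The coloring at a cycle overlaps the earlier colorings only in the class leading to its parent. By (a), renaming its colors makes the colorings agree on that class. This proves the claim.

For a color $t$, let $F_t$ be the set of gaps on which it occurs. By (a), $F_t$ is a spanning tree. If $v-1,v\in F_t$, then by (b) the two tokens are linked, and we label $v$ by the type of their link. Let $\psi_t$ be the resulting patch. Then $\varphi\psi_t$ is a tour.

Suppose that $r_{ab}(\psi_t)=1$. Then the token $(a,\theta)$ of color $t$ starts a chain of R-links at the cities $a+1,\dots,b$, so $\sum_{v=a+1}^b u_v\le\theta<g_a$. An R-link at $v$ exists only if $u_v<g_{v-1}$, which forces $u_v\ge U_v$. The number of such colors is therefore at most $N\max\{0,f_a-\sum U_v\}$. By (1), this is at most $Nr_{ab}(y)$.

Similarly, if $l_{ab}(\psi_t)=1$, the token $(b,\theta)$ of color $t$ satisfies $\sum_{v=a+1}^b(1-u_v)\le\theta<g_b$. An L-link at $v$ exists only if $u_v>1-g_v$, which forces $u_v\le U_v$. By (1), there are at most $Nl_{ab}(y)$ such colors. □

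The next lemma shows that the assumption on $G_\varphi$ cannot be weakened.

**Lemma 2.5:** *Suppose that $G_\varphi$ contains a cycle through $q\ge3$ different nodes. Then there is a nonnegative $C\in K_\varphi$ for which every tour costs at least $q-1$, while the relaxation has a feasible point of cost $q-3/2$.*

*Proof:* Let $Q$ be the set of gaps on this cycle. Choose a set $W$ of further gaps such that $W\cup Q$ is a connected spanning subgraph whose only cycle is $Q$. Put $D=\sum_{k\notin W}R^{(k,k+1)}$, so that the cost of $x$ is $\sum_{k\notin W}f_k(y)$. For a tour, the gaps with $f_k\ge1$ connect $G_\varphi$ by Observation 2.2. As the forest $W$ has $q$ components, the tour costs at least $q-1$.

Take gaps $k<k''<k'$ in $Q$. Let $\psi_1$ be the patch on $(W\cup Q)\setminus\{k''\}$ in which the labels alternate with the parity of the city. Let $\psi_2$ be any patch on $(W\cup Q)\setminus\{k,k'\}$. Then $\varphi\psi_1$ is a tour of cost $q-1$. The permutation $\varphi\psi_2$ has cost $q-2$ and consists of two cycles, on sets $S$ and $\bar S$.

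Among the gaps in $W\cup Q$, only $k$ and $k'$ have exactly one end in $S$. Each arc of $\psi_1$ crosses at most two gaps, so none crosses both $k$ and $k'$. Since $\psi_1$ crosses each of these two gaps in both directions, it has two arcs from $S$ to $\bar S$. Thus $\varphi\psi_1$ leaves each of $S$ and $\bar S$ twice. Every other nonempty proper set is left by both $\varphi\psi_1$ and $\varphi\psi_2$. Hence the average of the two permutation matrices is feasible. □

**Theorem 2.6:** (Exactness on permuted Monge matrices). *The subtour relaxation is exact for every $C\in K_\varphi$ if and only if $G_\varphi$ is a multitree. In this case it remains exact when only the tree constraints are imposed on the doubly stochastic matrices.*

*Proof:* Let $G_\varphi$ be a multitree. Apply Lemma 2.4 to an optimal vertex $x$ of the reduced program. By Observation 2.1, the average cost of the resulting tours is at most the cost of $x$, so one of them costs no more than $x$. The converse is Lemma 2.5. □

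## 3 The Cones of the Four-Point Conditions

In this section all cost matrices are symmetric, and their diagonals are irrelevant. For cities $i<j<k<l$ put

$$\alpha=c_{ij}+c_{kl},\qquad \beta=c_{ik}+c_{jl},\qquad \gamma=c_{il}+c_{jk}.$$

A *four-point condition* is a subset of the six weak inequalities between $\alpha$, $\beta$ and $\gamma$, imposed on all quadruples. Symmetric Monge matrices satisfy $\alpha\le\beta\le\gamma$.

We use the equivalent undirected form of the relaxation, with weights $x_{ij}\ge0$ on the edges $\{i,j\}$. Let $\mathrm{in}(S)$ be the weight inside $S$ and $\mathrm{cut}(S)$ the weight leaving $S$. Every city has degree two, and every nonempty proper set satisfies $\mathrm{cut}(S)\ge2$, or equivalently $\mathrm{in}(S)\le|S|-1$.

For gaps $a\le b$, let $t_{ab}$ be the weight of the edges that cross all gaps in $[a,b]$, and put $h_k=t_{kk}/2$. The numbers $t_{ab}$ are the costs of $x$ on the symmetric block matrices of [12]. A feasible point satisfies $h_1=h_{n-1}=1$, $h_k\ge1$ and $|h_k-h_{k+1}|\le1$. For $a<b$ we have $2h_a+2h_b=\mathrm{cut}([a+1,b])+2t_{ab}$, and therefore

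$$t_{ab}\le h_a+h_b-1,\qquad\text{with equality if } b=a+1. \tag{2}$$

Call $x\ge0$ *pyramidal* if the cities $1$ and $n$ have degree two, and every other city has weight one on its edges to the left and weight one on its edges to the right. These conditions describe a transportation polytope. Its integral points consist of two increasing paths from $1$ to $n$ that partition the other cities. This gives the following.

**Observation 3.1:** *Every pyramidal point is a convex combination of tours.* □

The next two lemmas strengthen the theorems of Demidenko [7] and Van der Veen [14] on the optimality of pyramidal tours. Their proofs use only quadruples with $k=j+1$.

**Lemma 3.2:** *The relaxation is exact under the condition $\alpha\le\beta$.*

*Proof:* The condition allows us to choose numbers $u_j$ with

$$c_{ij}-c_{i,j+1}\le u_{j+1}-u_j\le c_{jl}-c_{j+1,l}\qquad\text{for all } i<j \text{ and } l>j+1 .$$

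After adding the sum matrix $(u_i+u_j)$, moving one end of an edge towards the other never increases its cost. (For related connections with Anti-Robinson matrices, see [3].)

Consider the larger polytope of all $x\ge0$ of total weight $n$ that satisfy $\mathrm{in}(I)\le|I|-1$ for all nonempty proper intervals $I$. Among its cheapest points, choose one that minimizes $\sum_{i<j}(j-i)x_{ij}$. It suffices to show that this point is pyramidal.

Let $x_{ij}>0$ with $j\ge i+2$. No weight can be shifted from $\{i,j\}$ to $\{i,j-1\}$ or to $\{i+1,j\}$. Hence there are tight intervals $I=[p,j-1]$ and $J=[i+1,q]$ with $p\le i$ and $q\ge j$. They intersect, and

$$\mathrm{in}(I\cup J)+\mathrm{in}(I\cap J)\ge \mathrm{in}(I)+\mathrm{in}(J)+x_{ij}>(|I\cup J|-1)+(|I\cap J|-1).$$

This forces $I\cup J=[1,n]$. Thus $[1,j-1]$ and $[i+1,n]$ are tight.

Let $s_k=k-1-\mathrm{in}([1,k])$, and suppose that $s_k>0$ for some $k<n$. By the preceding paragraph, $x_{i,k+1}=0$ for all $i<k$. Since $x_{k,k+1}\le1$, we get $s_{k+1}\ge s_k$. Repeating this gives $s_n>0$, whereas $s_n=-1$. So $s_1=\dots=s_{n-1}=0$, and the cities have weights $0,1,\dots,1,2$ to the left. By symmetry, they have weights $2,1,\dots,1,0$ to the right. □

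**Lemma 3.3:** *The relaxation is exact under the condition $\alpha\le\gamma$.*

*Proof:* Put $s_k=h_k-1$. For an edge $e=\{i,l\}$ with $i<l$, let $P_e$ be the set of gaps $[i+1,l-2]$. We first show that every feasible point satisfies

$$\sum_{k\in J}s_k\ \le\ \mathrm{cap}(J):=\sum_e x_e\left\lceil\frac{|J\cap P_e|}{2}\right\rceil\qquad\text{for all } J=[a,b]\subseteq[2,n-2]. \tag{3}$$

Let $V=\{v\in[a,b]: v\equiv b \bmod 2\}$. Put $Z=[1,a-1]$ if $a\in V$, and $Z=\{a\}$ otherwise. Let $S=Z\cup\{v+1:v\in V\}$. By (2), $s_{v-1}+s_v=t_{v-1,v}-1$. If $a\in V$, then also $s_{a-1}=|Z|-1-\mathrm{in}(Z)$. In both cases we obtain

$$\sum_{k\in J}s_k=\sum_{v\in V}t_{v-1,v}+\mathrm{in}(Z)-(|S|-1).$$

Suppose that $e=\{i,l\}$ passes strictly over $p\ge1$ cities of $V$, the first being $v$ and the last $v'$. Of the $2p$ gaps in $[v-1,v']$, only the first and the last can be missing from $J\cap P_e$. If the first is missing, then $i=v-1$ or $v=a$, and so $i\in S$. If the last is missing, then $l=v'+1\in S\setminus Z$.

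Hence $p$ exceeds $\lceil|J\cap P_e|/2\rceil$ by at most one, and it does so only if $e$ lies inside $S$ but not inside $Z$. Summing over the edges gives $\sum_{v\in V}t_{v-1,v}\le\mathrm{cap}(J)+\mathrm{in}(S)-\mathrm{in}(Z)$. As $S$ is a proper set, $\mathrm{in}(S)\le|S|-1$, and (3) follows.

Now consider the polyhedron of all real vectors $x$ that cost at most the optimum of the relaxation and satisfy the degree equations, the inequalities (3), $s_k\ge0$ for all $k$, and $x_{il}\ge0$ for $l\ge i+2$. It is nonempty. Choose a point in it that minimizes $\sum s_k$. Suppose that this sum is positive, and let $j$ be the first gap with $s_j>0$. Then $2\le j\le n-2$.

For $j\le b\le n-2$, let $E_b$ be the set of edges $e=\{i,l\}$ with $x_e>0$ and $j\in P_e$ for which $\min\{b,l-2\}-j$ is even. Their total weight is $\mathrm{cap}([j,b])-\mathrm{cap}([j+1,b])$. Call $b$ *tight* if (3) holds with equality for $[j+1,b]$. In particular, $b=j$ is tight. For tight $b$, inequality (3) for $[j,b]$ shows that $E_b$ has weight at least $s_j>0$. Moreover, the sets $E_b$ form a chain:

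$$E_{j+1}\subseteq E_{j+3}\subseteq\dots\subseteq E_{j+4}\subseteq E_{j+2}\subseteq E_j .$$

So some edge $e=\{i,l\}$ belongs to $E_b$ for all tight $b$.

Subtract a small $\varepsilon>0$ from $x_{il}$ and $x_{j,j+1}$, and add it to $x_{ij}$ and $x_{j+1,l}$. The degrees are unchanged, and the cost does not increase since $\alpha\le\gamma$. The number $s_j$ drops by $\varepsilon$, and the other $s_k$ are unchanged. We check that (3) still holds for $J=[a,b]$.

(Case 1). If $a\ge j+2$, neither side changes.

(Case 2). If $a=j+1$, the right side drops only when $e\notin E_b$. Then $b$ is not tight, and the inequality survives for small $\varepsilon$.

(Case 3). If $a=j$, both sides drop by $\varepsilon$.

(Case 4). If $a<j$, the inequality follows from the one for $J\cap[j,n-2]$, because $s_k=0$ for $k<j$.

This contradicts the choice of $x$. Hence all $h_k$ equal one, and each of the cities $2,\dots,n-1$ has weight one on either side. In particular, $x_{12}=x_{n-1,n}=1$. For $2\le k\le n-2$, counting the weight across gap $k$ gives $2=2-x_{k,k+1}+t_{k-1,k+1}$, so $x_{k,k+1}\ge0$. Thus $x$ is pyramidal. □

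**Lemma 3.4:** *The relaxation is exact under the condition $\gamma\le\beta$.*

*Proof:* For gaps $a\le b$ put $w_{ab}=c_{a,b+1}+c_{a+1,b}-c_{ab}-c_{a+1,b+1}$, where $c_{pq}$ is read as zero for $p\ge q$. Then $c_{il}=\sum_{i\le a\le b<l}w_{ab}$ for $i<l$, so the cost of $x$ is $\sum w_{ab}t_{ab}$. The condition gives $w_{ab}\le0$ for $b\ge a+2$.

Let $x$ be feasible. By the equality in (2), it suffices to find a random tour whose expected values $h_k$ equal those of $x$, and whose expected values $t_{ab}$ are at least those of $x$. For $a<b$, let $\mu\le\mu'$ be the two smallest terms of the sequence $h_a,\dots,h_b$. Since $t_{ab}\le t_{kk'}$ for $a\le k\le k'\le b$, inequality (2) yields

$$t_{ab}\le\min\{2\mu,\ \mu+\mu'-1\}=2\mu-1+\min\{1,\mu'-\mu\}. \tag{4}$$

Let $H_1,\dots,H_{n-1}$ be positive integers with $H_1=H_{n-1}=1$ and $|H_k-H_{k+1}|\le1$. We construct a Hamiltonian path from $1$ to $n$ with the following property. If $M$ is the minimum of $H$ on $[a,b]$, then the number of edges crossing all gaps of $[a,b]$ is $2M-1$ when $M$ is attained once, and $2M-2$ otherwise.

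The gaps with $H_k=1$ cut the cities into blocks, the first and last of which are singletons. Visit the blocks from left to right. Traverse each block of two or more cities from its right end to its left end, along the path obtained recursively from $H-1$.

If $M\ge2$, the gaps $[a,b]$ lie within one block. The edges entering and leaving this block add two to the recursive count, as required. A gap with $H_k=1$ is crossed by a single edge. This edge crosses all gaps within the two adjacent blocks and no further gap. This settles the case $M=1$.

Adding the edge $\{1,n\}$ gives a tour with $h_k=H_k$ that satisfies (4) with equality. Finally, apply the usual threshold rounding $H_k=\lfloor h_k+\theta\rfloor$ to the values $h_k$ of $x$, with a single $\theta$ uniform in $[0,1)$. The sequence $H$ is admissible, and $H_k$ has expectation $h_k$. Its two smallest terms on $[a,b]$ are $\lfloor\mu+\theta\rfloor$ and $\lfloor\mu'+\theta\rfloor$, which differ with probability $\min\{1,\mu'-\mu\}$. So the expected value of $t_{ab}$ for the tour is the right side of (4). □

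**Lemma 3.5:** *The relaxation is exact under the condition $\beta\le\gamma\le\alpha$.*

*Proof:* Place the cities on a circle in their natural order. A metric satisfying Kalmanson's conditions $\alpha\le\beta$ and $\gamma\le\beta$ is a nonnegative combination of the cut metrics of circular arcs [4]. This applies to $-C$ after adding a large constant off the diagonal. Hence, up to a constant and a factor two, the cost of $x$ is $\sum z_S\,\mathrm{in}(S)$ with $z_S\ge0$. The sum contains one arc $S$ with $|S|\le n/2$ for each cut.

If $n=2m+1$, the tour $i\mapsto i+m \pmod n$ makes this sum zero.

Let $n=2m$. Represent the cuts into two halves by the arcs $S_p=[p+1,p+m]$, $0\le p<m$, with coefficients $z_p$. For $p\ge1$, every edge leaving $[1,p]\cup[m+1,m+p]$ lies inside $S_0$, $S_p$ or one of their complements. Complementary halves contain the same weight, so $\mathrm{in}(S_0)+\mathrm{in}(S_p)\ge1$.

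For $-C$ we have $\alpha-\gamma\le0$ on the quadruple $1,m,m+1,n$. The cut of $S_0$ contributes $-2z_0$ to $\alpha-\gamma$, and the cut of $S_p$ contributes $2z_p$ for $p\ge1$. All other contributions are nonnegative. Thus $z_0\ge\sum_{p\ge1}z_p$, and

$$\sum z_S\,\mathrm{in}(S)\ \ge\ \sum_{p\ge1}z_p\bigl(\mathrm{in}(S_0)+\mathrm{in}(S_p)\bigr)\ \ge\ \sum_{p\ge1}z_p .$$

This value is attained by the tour with the edges $\{1,m+1\}$ and $\{m,n\}$ together with $\{p,p+m+1\}$ and $\{p+1,p+m\}$ for $1\le p<m$. □

Two examples dispose of the remaining conditions.

**Lemma 3.6:** *The relaxation fails to be exact*

(i) *for some $6\times6$ matrix with $\beta\le\alpha$ and $\beta\le\gamma$, and*

(ii) *for some $8\times8$ matrix with $\beta\le\alpha$ and $\gamma\le\alpha$.*

*Proof:* (i) Let $-c_{ij}$ be the distance between $i$ and $j$ in the cycle $1,\dots,6$. Both conditions hold. Only three pairs have distance three, so the total distance along a tour is at most $15$. It is also even, so every tour costs at least $-14$. The familiar feasible point with weight one on these three pairs and weight $1/2$ on the edges of the triangles $\{1,3,5\}$ and $\{2,4,6\}$ costs $-15$.

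(ii) Apply Lemma 2.5 with $n=4$ and $\varphi=(1\ 4)$. This gives a matrix $A$ with entries between $0$ and $3$ whose directed tours cost at least $2$, and a feasible point $\hat x$ of cost $3/2$. We use the standard doubling of cities, with $i'=i+4$. For different $i,j\le4$ put $c_{ii'}=0$ and $c_{ij'}=2+a_{ij}$. For $p,q$ in the same half of $[1,8]$ put $c_{pq}=10\,|9-p-q|$.

For a quadruple within one half, $\alpha=\beta=\gamma$. If exactly three of its cities lie in one half, the term of $\alpha$ within that half exceeds the corresponding terms of $\beta$ and $\gamma$ by at least $10$. The remaining terms differ by at most $5$. If two cities lie in each half, then $\alpha\ge40$ and $\beta,\gamma\le10$. So both conditions hold.

A tour costs at least $10$ if it uses an edge within a half, or at least five edges $\{i,j'\}$ with $i\ne j$. Any other tour contains all four edges $\{i,i'\}$. It corresponds to a directed tour for $A$ and costs at least $8+2=10$.

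The point with $x_{ii'}=1$ and $x_{ij'}=\hat x_{ij}$ for $i\ne j$ costs $9.5$ and has all degrees two. A set $S$ that separates no pair $\{i,i'\}$ has $\mathrm{cut}(S)\ge2$ because $\hat x$ is feasible. The same bound is clear if $S$ separates two or more pairs. If $S$ separates exactly one pair, it has only $(|S|-1)/2$ cities in one of the halves, and so $\mathrm{in}(S)\le|S|-1$. □

**Theorem 3.7:** (Exactness under four-point conditions). *The subtour relaxation is exact for all symmetric matrices, of all sizes, that satisfy a given four-point condition if and only if the condition contains*

(i) *one of the inequalities $\alpha\le\beta$, $\alpha\le\gamma$, $\gamma\le\beta$, or*

(ii) *both inequalities $\beta\le\gamma$ and $\gamma\le\alpha$.*

*Proof:* Sufficiency follows from Lemmas 3.2 to 3.5. Every other condition is a subset of $\{\beta\le\alpha,\ \beta\le\gamma\}$ or of $\{\beta\le\alpha,\ \gamma\le\alpha\}$, and Lemma 3.6 applies. □

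## 4 Applications

Supnick's theorem describes the shortest and the longest tour of a symmetric Monge matrix. Without symmetry these tours depend on the matrix, but their lengths are given by small linear programs.

**Theorem 4.1:** *Let $C$ be an $n\times n$ Monge matrix, and let $x$ range over the doubly stochastic matrices.*

(i) *The length of a shortest tour is the minimum of $\sum c_{ij}x_{ij}$ subject to $x(S,\bar S)\ge1$ for the sets $S=[1,k]$, $1\le k<n$.*

(ii) *The length of a longest tour is the maximum of $\sum c_{ij}x_{ij}$ subject to $x(S,\bar S)\ge1$ for the sets $S=[k+1,n-k]$, $1\le k<n/2$.*

*Proof:* We have $C\in K_{\mathrm{id}}$, and $-C\in K_\varphi$ for $\varphi(i)=n+1-i$. Both patching graphs are paths, apart from loops and parallel edges. The listed inequalities are their tree constraints, so Theorem 2.6 applies. □

The combinatorial algorithms for these classes need a suitable numbering of the cities. Finding one can be difficult: for Demidenko matrices the problem was open for decades before it was solved in [3]. The relaxation does not need the numbering.

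**Theorem 4.2:** *Let $C$ be rational. Suppose that after an unknown renumbering of the cities, $C$ lies in one of the cones on which Theorem 2.6 or Theorem 3.7 asserts exactness. Then the length of a shortest tour can be computed in polynomial time. If the inequalities defining the cone hold strictly, a shortest tour can be computed as well.*

*Proof:* The relaxation is invariant under renumbering, and an optimal vertex can be found in polynomial time [9]. Here we use the directed form for Theorem 2.6 and the undirected form for Theorem 3.7. This proves the first statement.

Any optimal vertex is the unique optimum for some arbitrarily small perturbation of $C$. If the inequalities hold strictly, the perturbed matrix stays in the cone. By exactness, the vertex is then a tour. □

## 5 Conclusion

We determined the cones of permuted Monge matrices and the four-point conditions on which the subtour relaxation is exact. Exactness does not follow from polynomial solvability. The condition in Lemma 3.6(i) describes the longest tour problem for Kalmanson matrices, which is well solvable (cf. [6, 11]), and yet the relaxation has a gap there.

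Two questions remain open. One is whether a shortest tour can always be recovered in Theorem 4.2 without strict inequalities and without first finding the numbering. The other is which further inequalities make the relaxation exact on $K_\varphi$ when the patching graph is close to a multitree.
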